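# THE GAIN FROM DATA-DEPENDENT COEFFICIENTS IN MINIMAX TRANSFER AMONG MANY TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transfer learning under a bounded task distance is usually done by combining the estimates of the tasks. We ask how much is gained by letting the combining coefficients depend on the data. We work in the $k$-dimensional Gaussian model, with any finite number of tasks, known pairwise distance bounds, and squared error averaged over the tasks in proportion to their sample sizes. Let $N=nD^2/k$, where $n$ is the total sample size and $D$ is the largest distance bound. For two scalar tasks, the gain in minimax risk is known to be at most $1.25$. For large $N$, we construct tasks on which it is at least a constant times $(\log N/\log\log N)^2/k$. Conversely, a pooling rule with fixed coefficients is always within $O((\log N\log\log N)^2)$ of the minimax risk, whatever the dimension and the number of tasks. For fixed $k$ it is within $O(\log^2N)$. The largest possible gain is therefore $(\log N)^{2+o(1)}$.

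## 1 INTRODUCTION

A basic way to transfer knowledge is to average what has been learned on related tasks (Ben-David et al., 2010; Tong et al., 2021). The paper *Robust Transfer Learning Based on Minimax Principle*, cited below as RTL, supports this practice by a minimax argument. It assumes a bound on the distance between two tasks and replaces multinomial sampling by a Gaussian model. When the bound is small enough, the minimax estimator combines the two empirical distributions, with a coefficient computed from the data through Bessel functions.

It is natural to ask how far such data-dependent coefficients can improve on fixed ones. For two scalar tasks, the answer is a factor of at most $1.25$ (Donoho et al., 1990). The same holds for one scalar target with any number of sources (Donoho, 1994). Often, however, every task is both a source and a target. For $M$ scalar tasks the gain is then $O(\log M)$ (Javanmard & Zhang, 2012). We know of no earlier example in which pairwise distance bounds produce an unbounded gain, and of no polylogarithmic upper bound free of $M$.

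We give both, and they agree up to iterated logarithms. Our contributions are the following.

- We construct tasks for which data-dependent coefficients gain a factor of order at least $(\log N/\log\log N)^2/k$. For $k=1$ the example also works under exact discrete sampling.
- We give a fixed pooling rule that loses at most $(\log N)^{2+o(1)}$ in the Gaussian model. The bound is uniform in the number of tasks, their geometry and the dimension.
- As a tool, we prove an $L_2$ entropy bound for $\ell_\infty$-Lipschitz functions on a cube that is linear in the dimension of the cube.

The proofs are in the appendices.

## 2 PROBLEM FORMULATION

### 2.1 NOTATIONS AND DEFINITIONS

We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants. Let $\mathcal T$ be a set of $M$ tasks. Task $i$ has $n_i$ samples and a parameter $\theta_i\in\mathbb R^k$. We observe independent vectors
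$$Y_i\sim\mathcal N(\theta_i,I_k/n_i).\tag{1}$$
This is the model to which RTL reduces all its formulations (its Appendices B and D). For the $\chi^2$-distance with reference $R$, one takes $\theta_i=P^{(i)}_{XY}/\sqrt R$ and $k=|\mathcal X||\mathcal Y|$.

Bounds are given on the distances between tasks. Passing to shortest paths does not change the constraints, so we take the bounds to form a finite-valued pseudometric $d$. The parameter set is
$$\Theta=\{\theta:\ |\theta_i-\theta_j|\le d(i,j)\text{ for all }i,j\in\mathcal T\}.$$

**Definition 2.1** (Task system). *A task system consists of $\mathcal T$, $(n_i)$, $d$ and $k$. Its size is $nD^2/k$, where $n=\sum_in_i$ and $D=\max_{i,j}d(i,j)$.*

Let $\mu$ be the measure on $\mathcal T$ with masses $\mu_i=n_i/k$, and put $\|\theta\|_\mu^2=\sum_i\mu_i|\theta_i|^2$. The pooled mean of a set $A$ is $\bar Y_A=\sum_{i\in A}\mu_iY_i/\mu(A)$. It satisfies $\mathbb E|\bar Y_A-\mathbb E\bar Y_A|^2=1/\mu(A)$.

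### 2.2 MINIMAX FORMULATION

We compare
$$\mathcal R^*=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|_\mu^2,\qquad \mathcal R^{\rm lin}=\inf_{\hat\theta\text{ affine in }Y}\ \sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|_\mu^2 .$$
The second infimum includes every rule $\hat\theta_i=\sum_j\alpha_{ij}Y_j$ whose coefficients depend only on the task system.

For two tasks $T$ and $S$, the problem splits into estimating an unrestricted pooled mean and a bounded difference $\theta_T-\theta_S$. Under the radius condition of RTL, the estimator in its Lemma B.1, applied to each task in turn, therefore attains $\mathcal R^*$.

**Definition 2.2** (Largest gain). *$G_k(N)$ is the supremum of $\mathcal R^{\rm lin}/\mathcal R^*$ over all task systems of dimension $k$ and size at most $N$.*

## 3 ANALYSES OF THE GAIN

### 3.1 AN EXAMPLE WITH UNBOUNDED GAIN

**Theorem 3.1.** *There are absolute constants $c,N_0>0$ such that, for all $k\ge1$ and $N\ge N_0$, some task system of dimension $k$ and size at most $N$, with one sample per task, satisfies*
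$$\mathcal R^{\rm lin}\ge\frac ck\Big(\frac{\log N}{\log\log N}\Big)^2\mathcal R^*.$$
*For $k=1$, the inequality also holds if $\theta$ is restricted to $\Theta\cap[-1,1]^{\mathcal T}$ and the $Y_i\in\{-1,1\}$ are independent with means $\theta_i$.*

The last case is the exact discrete problem on two letters, under the $\chi^2$-distance with uniform reference.

The tasks form a grid in $[0,1]^h$, where $h\approx\sqrt N$, and $d$ is a multiple of the $\ell_\infty$ distance. One may view a task as described by $h$ attributes, and two tasks as close when all their attributes are close. The set $\Theta$ contains about $h^2$ long orthogonal vectors, and fixed coefficients must allow for all of them at once. Yet $\Theta$ has much smaller entropy, by the following result.

**Theorem 3.2.** *Let $h\ge1$, and let $Q\ge2$ be a power of two. The functions $[0,1]^h\to[-1,1]$ that are $1$-Lipschitz for $\ell_\infty$ have a $13/Q$-cover in $L_2$ whose cardinality has logarithm at most*
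$$h\exp(C_1Q\log Q),$$
*where $C_1$ is an absolute constant.*

### 3.2 A BOUND FOR ALL TASK SYSTEMS

**Theorem 3.3.** *For every task system of dimension $k$ and size at most $N$, where $N\ge16$, the fixed pooling rule of Algorithm 1 satisfies*
$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|_\mu^2\le C\min\{k,(\log\log N)^2\}\,(\log N)^2\,\mathcal R^*.$$

The two bounds determine the exponent.

**Corollary 3.4.** *As $N\to\infty$, we have $G_k(N)=(\log N)^{2+o(1)}$ for each fixed $k$, and also $\sup_kG_k(N)=(\log N)^{2+o(1)}$.*

**Remark 3.5.** Sample sizes and task distances enter Theorem 3.3 only through $nD^2/k$. In particular, the gain is bounded whenever $nD^2=O(k)$, for any number of tasks.

The iterated logarithm in Theorem 3.1 comes only from Lemma A.1. The Fourier entropy–influence conjecture (Friedgut & Kalai, 1996) would replace $K\log K$ there by $K$. Our proof would then give $G_k(N)\asymp\log^2N$ for fixed $k$.

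## 4 THE POOLING ALGORITHM

For $S\subseteq\mathcal T$, let $S^r=\{i:d(i,S)<r\}$. Define the spread $\sigma(S)$ by
$$\sigma(S)^2=\sup_{\theta\in\Theta}\ \min_{z\in\mathbb R^k}\ \frac1{\mu(S)}\sum_{i\in S}\mu_i|\theta_i-z|^2 .$$
Put $B=\max\{B_0,4N\}$, where $B_0$ is a sufficiently large absolute constant, and let $\Psi(u)=u(u+1/B)$. The threshold $\kappa$ is specified in Lemma B.1.

**Algorithm 1** Multiscale pooling

1. Set $U\leftarrow\mathcal T$ and $r\leftarrow\mu(\mathcal T)^{-1/2}$.
2. Set $W\leftarrow U$.
3. Choose a nonempty $S\subseteq W$ minimizing $\Psi(r^2\mu(S^r))/\mu(S)$.
4. If $r^2\mu(S^r)\ge1$ and $\sigma(S)\le\kappa r$, *accept* $S$: set $\hat\theta_i=\bar Y_{S^r}$ for $i\in S$, and remove $S$ from $U$. Otherwise *reject* $S$.
5. Remove $S$ from $W$. If $W\ne\emptyset$, go to step 3.
6. If $U\neq\emptyset$, double $r$ and go to step 2. Otherwise return $\hat\theta$.

None of the choices uses $Y$, so each $\hat\theta_i$ is a convex combination with fixed coefficients. An accepted set has small bias and variance. The rejected sets yield a prior under which every estimator has large risk. We make no claim that the algorithm runs in polynomial time.

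## 5 RELATED WORKS

### 5.1 LINEAR AND NONLINEAR MINIMAX RISK

The comparison goes back to Ibragimov & Khasminskii (1984). Donoho et al. (1990) proved the bound $1.25$ for intervals and for orthosymmetric quadratically convex sets. Unbounded gaps are classical for $\ell_1$ balls, which are not defined by pairwise constraints.

The closest result is that of Javanmard & Zhang (2012), who obtain a factor $O(\log m)$ for symmetric polytopes with $m$ facets. Juditsky & Nemirovski (2018) obtain logarithmic factors for intersections of ellipsoids. These bounds grow with the number of constraints, whereas Theorem 3.3 does not. On the scalar example of Theorem 3.1, the bound $O(\log M)$ is of order $\sqrt N\log\log N$, and ours is of order $\log^2N$.

### 5.2 MINIMAX TRANSFER LEARNING

Tong et al. (2021) optimize fixed coefficients for one target and several sources. Zhang et al. (2022) give minimax bounds for an interpolation estimator in two-task regression. Chakraborty & Maity (2026) study the cost of unknown source biases. Here all distance bounds are known, so the gain does not come from adapting to them.

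### 5.3 TECHNIQUES

Austin (2016) showed that $\ell_\infty$-Lipschitz functions on a cube are close to functions of few coordinates. Benjamini et al. (2016) gave quantitative versions on grids. This phenomenon suggested our example. Theorem 3.2 rests on the Fourier concentration theorem of Kelman et al. (2020).

In Appendix B, the exponential shifts are adapted from Miller et al. (2013). Passing to disjointly supported functions is in the spirit of Lee et al. (2014). A repeated-squaring growth argument like that of Lemma B.1 appears in Indyk (2001). Lemma B.2 uses the duality between entropy and sub-Gaussian bounds of Bobkov & Götze (1999).

## 6 CONCLUSION

With many tasks, distance bounds alone do not make fixed linear combinations optimal up to a constant. In the Gaussian model, the largest loss from using them is $(\log N)^{2+o(1)}$. Iterated logarithms still separate our two bounds, and we do not determine the sharp dependence on $k$. The sharp dependence on $M$ alone is also unresolved: for $k=1$, our example gives $(\log\log M)^{2-o(1)}$, against the upper bound $O(\log M)$.

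## A PROOF OF THEOREM 3.1 AND THEOREM 3.2

### A.1 SETS WITH SMALL INFLUENCE

Give $\{0,1\}^m$ the uniform law. The total influence of a function $g$ on it is
$$I(g)=\sum_{l=1}^m\mathbb P\big(g(a)\ne g(a\oplus e_l)\big).$$
For a set $A$, write $I(A)=I(\mathbf 1_A)$. Fourier expansions use the Walsh characters.

**Lemma A.1** (Kelman et al., 2020). *For every $\eta>0$ there is $C_\eta$ with the following property. If $K\ge2$ and $F:\{0,1\}^m\to\{-1,1\}$ has $I(F)\le K$, then, outside some family of at most $\exp(C_\eta K\log K)$ characters, the squared Fourier coefficients of $F$ sum to at most $\eta$.*

Their concentration theorem is stated in terms of $I(F)/\mathrm{Var}(F)$. This ratio is at most $K/\eta$ unless $\mathrm{Var}(F)<\eta$, and in that case the constant character suffices.

We need a version with relative error. Fix $\eta=1/2560$.

**Lemma A.2.** *For $K\ge2$ there is a family $\mathcal H$ of subsets of $\{0,1\}^m$, with $\log|\mathcal H|\le m\exp(CK\log K)$, such that the following holds. If*
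$$p(A):=\mathbb P(A)+I(A)/K\le5,$$
*then $\mathbb P(A\triangle H)\le16\eta\,p(A)$ for some $H\in\mathcal H$.*

*Proof.* Let $s=1+\lceil\exp(6C_\eta K\log(6K))\rceil$. Let $\mathcal H$ consist of the sets $\{P\ge1/2\}$, where $P$ is a real combination of at most $s$ characters. There are at most $2^{ms}$ lists of $s$ characters. By Sauer's lemma for halfspaces in $\mathbb R^s$, each list yields at most $(2^m+1)^{s+1}$ sets. This proves the size bound.

The empty set belongs to $\mathcal H$, so assume $p=p(A)>0$. Put $t=\lceil1/(4p)\rceil$. On $t$ disjoint blocks of variables, define
$$F(a^1,\dots,a^t)=\prod_{j=1}^t\big(1-2\cdot\mathbf 1_A(a^j)\big).$$
Then $I(F)=tI(A)\le tpK\le6K$.

A nonconstant character $\chi$ of a single block has coefficient
$$-2\,\widehat{\mathbf 1_A}(\chi)\,(1-2\mathbb P(A))^{t-1}$$
in $F$. Since $(t-1)\mathbb P(A)\le1/4$, its absolute value is at least $|\widehat{\mathbf 1_A}(\chi)|$.

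Apply Lemma A.1 to $F$. In some block, the omitted nonconstant characters carry weight at most $\eta/t\le4\eta p$. Hence some combination $P$ of at most $s$ characters satisfies $\mathbb E(\mathbf 1_A-P)^2\le4\eta p$. On $A\triangle\{P\ge1/2\}$ we have $|\mathbf 1_A-P|\ge1/2$, and the claim follows. $\square$

### A.2 THE ENTROPY BOUND

Let $Q=2^b$. For $0<p\le1$, let $\mathcal F(p)$ consist of the functions in Theorem 3.2 with $\mathrm{vol}\{f\ne0\}\le p$.

**Lemma A.3.** *There is a finite set $\mathcal C(p)\subseteq\mathcal F(p)$, with $\log|\mathcal C(p)|\le h\exp(CQ\log Q)$, such that every $f\in\mathcal F(p)$ has some $\tilde f\in\mathcal C(p)$ with*
$$\mathrm{vol}\{|f-\tilde f|>4/Q\}\le p/16 .$$

*Proof.* Identify $\{0,\dots,Q-1\}^h$ with $\{0,1\}^{bh}$ by binary expansion. Draw $w\in[0,1)^h$ and $u\in[0,1)$ uniformly and independently, and set
$$g(a)=\big\lfloor Qf((a+w)/Q)+u\big\rfloor\in\{-Q,\dots,Q\}.$$
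For all $w$ and $u$,
$$|f-g(a)/Q|\le2/Q\quad\text{on the cell }(a+[0,1)^h)/Q.\tag{2}$$

For uniform $a$, the point $x=(a+w)/Q$ is uniform on the cube. Thus $\mathbb E_{w,u}\mathbb P(g\ne0)\le p$.

Flipping the $l$-th most significant digit of $a_i$ moves $x_i$ within its dyadic interval of length $2^{1-l}$. The expected absolute change of $f$ is therefore at most $2^{1-l}\int|\partial_if|$. Given $a$ and $w$, the probability over $u$ that $g$ changes is at most $Q$ times the absolute change of $f$.

By Rademacher's theorem and the $\ell_\infty$-Lipschitz condition, $\sum_i|\partial_if|\le1$ almost everywhere. Also, $\nabla f=0$ almost everywhere on $\{f=0\}$. Summing over $i$ and $l$ gives $\mathbb E_{w,u}I(g)\le2Qp$.

Let $A_j=\{g=j\}$. Since $\sum_jI(A_j)\le2I(g)$, we can fix $w,u$, depending on $f$, so that
$$\sum_{j\ne0}\big(\mathbb P(A_j)+I(A_j)/Q\big)\le5p .$$
Lemma A.2 with $K=Q$ gives sets $H_j\in\mathcal H$ with $\sum_{j\neq0}\mathbb P(A_j\triangle H_j)\le80\eta p$.

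Call $(H_j)_{j\ne0}$ the code of $f$. There are at most $|\mathcal H|^{2Q}$ codes. If two functions have the same code, their functions $g$ agree outside a set of probability at most $160\eta p=p/16$. By (2), the two functions differ by at most $4/Q$ on all other cells. Take one representative of each code that occurs. $\square$

*Proof of Theorem 3.2.* Start with $f_0=f\in\mathcal F(1)$. Given $f_t\in\mathcal F(16^{-t})$, take $\tilde f_t\in\mathcal C(16^{-t})$ from Lemma A.3. Write
$$f_t-\tilde f_t=e_t+2f_{t+1},$$
where $e_t$ is $f_t-\tilde f_t$ clipped to $[-4/Q,4/Q]$.

The function $2f_{t+1}$ is a soft thresholding of a $2$-Lipschitz function bounded by $2$. By Lemma A.3, it follows that $f_{t+1}\in\mathcal F(16^{-t-1})$. The function $e_t$ vanishes outside a set of volume $2\cdot16^{-t}$, so $\|e_t\|_2\le4\sqrt2\cdot4^{-t}/Q$. After $b$ steps,
$$\Big\|f-\sum_{t<b}2^t\tilde f_t\Big\|_2\le\sum_{t<b}2^t\|e_t\|_2+2^b\|f_b\|_2\le\frac{8\sqrt2+1}Q<\frac{13}Q .$$
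The number of possible sums has logarithm at most $bh\exp(CQ\log Q)$. Enlarging the constant absorbs $b$. $\square$

### A.3 THE EXAMPLE

*Proof of Theorem 3.1.* Let $h=\lfloor\sqrt N\rfloor$. Let $Q$ be the largest power of two with $\exp(C_1Q\log Q)\le\sqrt h$. For large $N$, we have $Q\asymp\log N/\log\log N$.

The tasks are the $M=Q^h$ centers of the cells in (2), with one sample each. Set
$$d(x,x')=\Delta\|x-x'\|_\infty,\qquad\Delta^2=kh^2/M.$$
The size is at most $h^2\le N$. The loss is $1/k$ times the squared Euclidean error in $\mathbb R^{kM}$.

*Affine estimators.* For $i<j$, the function $(x_i-\frac12)(x_j-\frac12)$ is $1$-Lipschitz for $\ell_\infty$ on the cube. These functions are orthogonal on the grid, and each has mean square $((1-Q^{-2})/12)^2\ge1/256$.

Multiply them by $\Delta$ and by the $k$ coordinate vectors. This gives $m=k\binom h2$ orthogonal elements of $\Theta$, with a common squared length $\lambda\ge kh^2/256$.

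Choose one of them uniformly and give it a random sign. This prior is centered, and its covariance is $\lambda/m$ times a projection of rank $m$. The least Bayes risk of an affine estimator depends only on these moments, so
$$\mathcal R^{\rm lin}\ge\frac1k\cdot m\cdot\frac{\lambda/m}{1+\lambda/m}\ge ch^2.\tag{3}$$

*A nonlinear estimator.* We treat the $k$ coordinates separately. Let $\vartheta\in\mathbb R^M$ be one coordinate of $\theta$, observed as $y=\vartheta+\xi$. Fix a task $x_0$. By McShane's extension theorem, $(\vartheta-\vartheta_{x_0})/\Delta$ extends to a function in $\mathcal F(1)$.

Replace each element of the cover in Theorem 3.2 by its vector of cell averages, multiply by $\Delta$, and subtract the mean. This gives a set $\mathcal V\subset\mathbf 1^\perp$ with $\log|\mathcal V|\le h^{3/2}$.

Averaging and centering are $L_2$ contractions. A cell average of a $1$-Lipschitz function is within $1/Q$ of its value at the center. Hence the centered vector $\vartheta^\circ$ is within $14\Delta\sqrt M/Q$ of some $v_0\in\mathcal V$.

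Let $\hat v\in\mathcal V$ be nearest to $y$, and estimate $\vartheta$ by $\bar y\mathbf 1+\hat v$. The first term contributes risk at most $1$. For the second, put
$$\zeta=\max_{v\in\mathcal V\setminus\{v_0\}}\frac{|\langle\xi,v-v_0\rangle|}{|v-v_0|}.$$
The sub-Gaussian maximal inequality gives $\mathbb E\zeta^2\le C\log(2|\mathcal V|)$. By the choice of $\hat v$,
$$|\hat v-\vartheta^\circ|^2-|v_0-\vartheta^\circ|^2\le2\langle\xi,\hat v-v_0\rangle\le2\zeta\big(|\hat v-\vartheta^\circ|+|v_0-\vartheta^\circ|\big).$$
Thus $|\hat v-\vartheta^\circ|\le|v_0-\vartheta^\circ|+2\zeta$. Summing over the coordinates and dividing by $k$ gives
$$\mathcal R^*\le C\big(kh^2/Q^2+h^{3/2}\big)\le C'kh^2/Q^2 .\tag{4}$$
Together, (3) and (4) prove the first assertion.

*Exact sampling.* Let $k=1$ and $Y_i\in\{-1,1\}$. The noise is independent and $1$-sub-Gaussian by Hoeffding's lemma, so the proof of (4) is unchanged. The vectors used in (3) have entries of absolute value at most $\Delta/4\le1/2$. At these vectors, every noise variance is at least $3/4$. An affine estimator therefore has at least $3/4$ of its Gaussian risk there, and (3) also holds. $\square$

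## B PROOF OF THEOREM 3.3

Write $\ell=\log B$. We use without comment that $B\ge B_0$ is large.

### B.1 CONCENTRATION ON THE SELECTED SETS

**Lemma B.1.** *There is a number $\kappa$, depending only on $k$ and $B$, with $1\le\kappa\le C\min\{\sqrt k,\log\log B\}$, such that the following holds. Suppose step 3 selects $S$ at radius $r$, and $1\le r^2\mu(S^r)\le B$.*

*(i) For every $\theta\in\Theta$, the $\mu$-averages of $\theta$ over $S$ and over $S^r$ differ by at most $r$.*

*(ii) If $\sigma(S)>\kappa r$, then some $f\in\Theta$ satisfies*
$$r^2\mu\{i\in S^r:|f_i-z|\le r\}\le1\quad\text{for all }z\in\mathbb R^k.$$

*Proof.* Put $P=\mu(\cdot\mid S)$, $P'=\mu(\cdot\mid S^r)$ and $u=r^2\mu(S^r)$. For nonempty $A\subseteq S$, let $q=P'(A^r)$. Minimality of $S$ and $u\ge1$ give
$$P(A)\le\frac{\Psi(qu)}{\Psi(u)}\le\min\{q,\ q(q+1/B)\}.\tag{5}$$

Let $v:\mathcal T\to\mathbb R$ be $1$-Lipschitz, and put $a(t)=P(v>t)$ and $b(t)=P'(v>t)$. Apply (5) to $S\cap\{v>t+r\}$ and to $S\cap\{v\le t-r\}$. This yields
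$$a(t+r)\le b(t)\le a(t-r),\qquad a(t+r)\le b(t)\big(b(t)+1/B\big).\tag{6}$$
The first pair of inequalities gives $|\mathbb E_Pv-\mathbb E_{P'}v|\le r$. Applying this to all one-dimensional projections of $\theta$ proves (i).

Let $v_*$ be a $P$-median of $v$, and put $a_l=a(v_*+2lr)$. By (6),
$$a_0\le1/2,\qquad a_{l+1}\le a_l(a_l+1/B)\le\tfrac34a_l .$$
The same holds for $-v$. Hence $P(|v-v_*|>2lr)\le(3/4)^l$, and
$$\mathbb E_P(v-v_*)^2\le4r^2\sum_{l\ge0}(2l+1)(3/4)^l=112r^2.\tag{7}$$

Moreover, $2a_1\le3/4$, and $2a_{l+1}\le(2a_l)^2$ as long as $a_l\ge1/B$. It follows that $a_{l_0}\le1/(2B)$ for some $l_0\le C\log\log B$ depending only on $B$. By (6), applied to $v$ and $-v$,
$$P'\big(|v-v_*|>(2l_0+1)r\big)\le1/B.\tag{8}$$

Set $\kappa=\min\{11\sqrt k,\ 2l_0+13\}$. Applying (7) to each coordinate gives $\sigma(S)\le11\sqrt k\,r$. So if $\sigma(S)>\kappa r$, there is $f\in\Theta$ such that, for every $z$, the $1$-Lipschitz function $v=|f-z|$ has $L_2(P)$ norm greater than $(2l_0+13)r$.

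By (7), its median exceeds $(2l_0+2)r$. By (8), $P'(v\le r)\le1/B$. Multiplying by $u\le B$ proves (ii). $\square$

### B.2 LOWER BOUNDS ON THE MINIMAX RISK

**Lemma B.2.** *Let $Z=(Z_i)_{i\in\mathcal T}$ be centered Gaussian, with $k$ independent coordinates, each of covariance $K(i,j)/k$. Suppose that the matrix $(\sqrt{\mu_i\mu_j}K(i,j))$ has operator norm at most $1/2$, and that*
$$\mathbb E\min_{\theta\in\Theta}\|Z-\theta\|_\mu^2\le\tfrac14\mathbb E\|Z\|_\mu^2 .$$
*Then $\mathcal R^*\ge\frac18\mathbb E\|Z\|_\mu^2$.*

*Proof.* Multiply the block of task $i$ by $\sqrt{n_i}$. The noise becomes standard Gaussian, the covariance of $Z$ is at most $I/2$, and the loss is $1/k$ times squared Euclidean error.

As prior, take the nearest point $\theta$ to $Z$ in the closed convex symmetric set $\Theta$. The triangle inequality gives $\mathbb E|\theta|^2\ge\mathbb E|Z|^2/4$. The projection is odd and $1$-Lipschitz, so Gaussian concentration gives
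$$\mathbb Ee^{\langle v,\theta\rangle}\le e^{|v|^2/4}\quad\text{for all }v.$$

Let $\bar\theta=\mathbb E[\theta\mid Y]$. The variational formula for relative entropy, with $v=2\bar\theta$, gives $\mathrm{KL}(P_{\theta|Y}\|P_\theta)\ge|\bar\theta|^2$. The expectation of the left side is the mutual information between $\theta$ and $Y$. It is at most
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(\theta,I)\,\|\,\mathcal N(0,I)\big)=\mathbb E|\theta|^2/2.$$
The Bayes risk $\mathbb E|\theta|^2-\mathbb E|\bar\theta|^2$ is therefore at least $\mathbb E|\theta|^2/2\ge\mathbb E|Z|^2/8$. $\square$

Call a $1$-Lipschitz function $g:\mathcal T\to[0,\infty)$ a *bump* if it satisfies one of the following conditions.

(a) $\|g\|_\mu\le1$.

(b) There are $r$ and $f\in\Theta$ such that $1\le r^2\mu(\mathcal T)\le B$, $g\le r$, and
$$r^2\mu\{i:g(i)>0,\ |f_i-z|\le r\}\le1\quad\text{for all }z\in\mathbb R^k.$$

**Lemma B.3.** *If $g_1,\dots,g_J$ are bumps and $J\le B^6/4$, then $\bar g=\max_jg_j$ satisfies $\|\bar g\|_\mu^2\le C\ell^2\mathcal R^*$.*

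*Proof. Step 1: disjoint supports.* Let $\beta=6\ell$. Take independent standard exponential variables $\xi_j$, and put $U_j=e^{\xi_j/\beta}$. With an empty maximum read as $0$, define
$$\phi_j=\min\Big\{\big(U_jg_j-\max_{l\ne j}U_lg_l\big)_+,\ g_j/\beta\Big\}.$$
These functions have disjoint supports. The event $\mathcal E=\{\max_jU_j\le e\}$ fails with probability at most $Je^{-\beta}\le1/4$. On $\mathcal E$, each $\phi_j$ is $2e$-Lipschitz.

Fix $i$ with $\bar g(i)>0$. For every $t\in[-\infty,\infty)$, we have $\mathbb P(\xi_j>t+1)\ge e^{-1}\mathbb P(\xi_j>t)$. Condition on the other variables and sum over the $j$ with $g_j(i)>0$. This shows that, with probability at least $1/e$, the largest $U_jg_j(i)$ exceeds every other one by a factor of at least $e^{1/\beta}$.

With probability at least $1/e-1/4>1/9$, this occurs together with $\mathcal E$. The winning index then has $U_jg_j(i)\ge\bar g(i)$ and $g_j(i)\ge\bar g(i)/e$. Since $1-e^{-1/\beta}\ge1/(2\beta)$, it has $\phi_j(i)\ge\bar g(i)/(e\beta)$. We may therefore fix an outcome in $\mathcal E$ with
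$$\sum_j\|\phi_j\|_\mu^2\ge\frac{\|\bar g\|_\mu^2}{9e^2\beta^2}.\tag{9}$$

*Step 2: a Gaussian field close to a Lipschitz map.* Take a $1/B$-net, with at most $B^{2k}$ points, of the ball of radius $\sqrt B$ in $\mathbb R^k$. For $y$ in the ball, let $[y]$ be a nearest net point. Let $\Xi$ be a centered $\mathbb R^k$-valued Gaussian field on the net, with independent coordinates of covariance $k^{-1}e^{-4\ell|y-y'|^2}$. Then $\mathbb E|\Xi(y)|^2=1$ and $\mathbb E|\Xi(y)|^4\le3$.

A squared increment $|\Xi(y)-\Xi(y')|^2$ is distributed as $s^2\chi_k^2/k$, where $s^2\le8\ell|y-y'|^2$. Chernoff's bound gives $\mathbb P(\chi^2_k>32\ell k)\le2^{k/2}B^{-8k}$. By a union bound over pairs, $\Xi$ is $16\ell$-Lipschitz on the net except on an event $\mathcal B$ of probability at most $1/B$.

Outside $\mathcal B$, extend $\Xi$ to $\mathbb R^k$ with the same Lipschitz constant, by Kirszbraun's theorem. Then project its values onto the ball of radius $10$, and call the result $\tilde\Xi$. On $\mathcal B$, set $\tilde\Xi=0$. In both cases $\tilde\Xi$ is $16\ell$-Lipschitz and bounded by $10$. For $|y|\le\sqrt B$,
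$$|\tilde\Xi(y)-\Xi([y])|\le\frac{16\ell}B+\big(|\Xi([y])|-10\big)_++|\Xi([y])|\mathbf 1_{\mathcal B}.\tag{10}$$
Since $(t-10)_+\le t^2/40$, the right side has $L_2$ norm at most
$$16\ell/B+\sqrt3/40+(3/B)^{1/4}\le1/2.$$

*Step 3: the prior.* Fix a task $i_0$. If $g_j$ is of type (a), let $y_j\equiv0$. Otherwise, take $r,f$ from (b) and let $y_j(i)=(f_i-f_{i_0})/r$. Then $|y_j(i)|\le D/r\le\sqrt B$.

With independent copies $\Xi_j$ and $c_0=1/120$, put
$$Z_i=c_0\sum_j\phi_j(i)\,\Xi_j([y_j(i)]),\qquad\tilde Z_i=c_0\sum_j\phi_j(i)\,\tilde\Xi_j(y_j(i)).$$
For type (b), we have $\phi_j\le r/\beta$. Hence every summand $\phi_j\,\tilde\Xi_j(y_j)$ has Lipschitz constant at most $20e+16\ell/\beta<60$. At most two summands are nonzero on any pair of tasks, so $\tilde Z\in\Theta$.

By disjointness, $\mathbb E\|Z\|_\mu^2=c_0^2\sum_j\|\phi_j\|_\mu^2$. By (10), the distance condition of Lemma B.2 holds.

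The matrix in Lemma B.2 has one diagonal block for each $j$. A block of type (a) has trace at most $c_0^2$. For a block of type (b), Schur's test bounds the norm by
$$c_0^2r^2\max_i\sum_{i':\,g_j(i')>0}\mu_{i'}\exp\big(-4\ell\,|[y_j(i)]-[y_j(i')]|^2\big).$$
The terms with $|f_i-f_{i'}|\le r$ contribute at most $c_0^2$, by (b). In the other terms the two net points are at least $1/2$ apart. These terms contribute at most $c_0^2r^2\mu(\mathcal T)/B\le c_0^2$.

The norm is thus less than $1/2$. Lemma B.2 and (9) complete the proof. $\square$

### B.3 THE RISK OF ALGORITHM 1

The radii used are $r_t=2^t\mu(\mathcal T)^{-1/2}$ for $t\ge0$. Let $t_*$ be the first index with $r_t>D$. At that radius, $S^r=\mathcal T$ and $\sigma(S)\le D$, so every selected set is accepted. Thus the algorithm stops, and every radius used satisfies
$$1\le r_t^2\mu(\mathcal T)=4^t\le4^{t_*}\le B.$$

*Accepted sets.* Suppose $S$ is accepted at radius $r$. Split its risk into the variation of $\theta$ within $S$, the squared difference of the averages over $S$ and $S^r$, and the variance of $\bar Y_{S^r}$. By the acceptance conditions and Lemma B.1(i),
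$$\sum_{i\in S}\mu_i\mathbb E|\bar Y_{S^r}-\theta_i|^2\le\mu(S)\Big(\kappa^2r^2+r^2+\frac1{\mu(S^r)}\Big)\le(\kappa^2+2)r^2\mu(S).$$
Let $\rho(i)$ be the radius at which task $i$ is accepted. Then
$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|_\mu^2\le(\kappa^2+2)\|\rho\|_\mu^2.\tag{11}$$

*Rejected sets.* Call a rejected set *late* if $r^2\mu(W)<1/B$ when it is selected, and *early* otherwise. At one radius, the quantities $r^2\mu(S)$ of the late sets sum to less than $1/B$. Over all radii, they sum to at most $t_*/B\le1$.

For an early set, compare $S$ with $W$ in step 3:
$$\frac{r^2\mu(S^r)}B\le\Psi(r^2\mu(S^r))\le\frac{\Psi(B)}{r^2\mu(W)}\,r^2\mu(S)\le2B^3r^2\mu(S).$$
The sets selected at one radius are disjoint. Hence
$$\sum_{\text{early }(S,r)}r^2\mu(S^r)\le2B^4\sum_{t<t_*}4^t\le B^5.\tag{12}$$

To each early pair $(S,r)$, attach the $1$-Lipschitz function $g=(r-d(\cdot,S))_+$. It equals $r$ on $S$ and vanishes outside $S^r$. There are two cases.

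- Suppose $r^2\mu(S^r)\ge1$. Then $S$ was rejected because $\sigma(S)>\kappa r$, so $g$ is a bump of type (b) by Lemma B.1(ii). By (12), there are at most $B^5$ such pairs.
- Otherwise $\|g\|_\mu^2<1$. Place these functions in singleton groups, and merge two groups whenever their squared norms total at most $1$. At the end, at most one group has total at most $1/2$. By (12), at most $2B^5+1$ groups remain. The pointwise maximum of each group is a bump of type (a).

Add the constant $r_0$, which is a bump of type (a). We then have at most $B^6/4$ bumps. Their maximum $\bar g$ satisfies $\bar g\ge r_0$, and so $\|\bar g\|_\mu\ge1$.

If $\rho(i)=r_{t+1}$, then $i$ lies in a set rejected at radius $r_t$. Either that set is late, or $\bar g(i)\ge\rho(i)/2$. If $\rho(i)=r_0$, then $\bar g(i)\ge\rho(i)$. Therefore, by Lemma B.3,
$$\|\rho\|_\mu^2\le4+4\|\bar g\|_\mu^2\le8\|\bar g\|_\mu^2\le C\ell^2\mathcal R^*.$$
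Substituting this and the bound on $\kappa$ into (11) proves Theorem 3.3. $\square$
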